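# Analytically Stable Positional Encodings Can Be Approximated in Linear Time, and Quasi-Analyticity Is the Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Expressive positional encodings (PEs) for graphs typically cost quadratic or cubic time. R-PEARL, which averages a message-passing network over random inputs, runs in linear time. We give a condition on a PE alone under which R-PEARL approximates it with a budget independent of the graph size.

We consider permutation-equivariant PEs that treat disconnected components independently, defined on symmetric shift operators of spectral norm at most one. Suppose that the $k$-th derivative of the PE in spectral norm is at most $C^{k+1}k!\,m_k$ at every node of every graph, where $(m_k)$ is log-convex. If $\sum_k m_k/((k+1)m_{k+1})$ diverges, a fixed R-PEARL model with quadratic activations approximates the PE to any prescribed additive error on graphs of all sizes and degrees. If the sum converges, some such PE needs circuits of size $2^{\Omega(N^2)}$ on dense $N$-node graphs with signed weights.

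For $m_k=1$, the worst-case cost per node and edge at accuracy $\epsilon$ is $\epsilon^{-\Theta(\log\log(1/\epsilon))}$. The cost is polynomial in $1/\epsilon$ for fixed bias-free matrix networks with analytic activations. It is also polynomial for the corresponding versions of B-PEARL and SPE, with error averaged over nodes.

## 1 Introduction

Positional encodings supply graph neural networks (GNNs) and graph transformers with structural information. The strongest constructions process pairs of nodes or all eigenvectors (Maron et al., 2019; Lim et al., 2023; Huang et al., 2024), which restricts them to small graphs.

Kanatsoulis et al. (2025) asked whether a PE can be expressive, stable and scalable at once, and introduced two models. B-PEARL runs a GNN on each of the $N$ standard basis vectors. It reproduces eigenvector-based encodings at quadratic cost. R-PEARL runs a GNN on a few random vectors and averages the results, at linear cost. Their experiments suggest that the random model loses little. Their theory does not establish this. The universality theorem uses $N$ inputs and higher-order pooling, and the sample bound compares R-PEARL only with its own expectation.

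Other results leave the same gap. Random inputs give universality at each fixed graph size (Abboud et al., 2021; Gonon et al., 2026), but uniformly Lipschitz models with random inputs are not universal across sizes (Nerem et al., 2026). Guarantees across sizes are known for particular targets, such as diagonals of graph filters (Peltonen et al., 2026). We look for a criterion that does not depend on how the target is computed.

**Question:** How stable must a positional encoding be for stability alone to make it scalable?

We answer this question for equivariant encodings that treat components independently and are defined on all symmetric operators of spectral norm at most one. Stability is measured by size-independent bounds on derivatives of all orders. The threshold is the Denjoy–Carleman condition for quasi-analyticity.

When the condition holds, every stable encoding is approximated at every node, to additive error $\epsilon$, by one R-PEARL model with quadratic activations. Its depth, width and number of samples do not depend on the graph, and only its last linear layer depends on the target. When the condition fails, some stable encoding needs exponentially large circuits, whatever the architecture. The hard inputs are dense graphs with signed weights.

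For analytic stability we determine the optimal dependence on $\epsilon$, up to a constant in the exponent. We also show that bias-free B-PEARL and SPE models with analytic activations are approximated by R-PEARL in $\mathrm{poly}(1/\epsilon)\cdot(N+|\mathcal E|)$ operations, with root-mean-square error $\epsilon$ over the nodes.

## 2 Preliminaries

A weighted graph on $N$ nodes is represented by a real symmetric graph shift operator (GSO) $S$ with $|\mathcal E|$ nonzero entries. We write $\|\cdot\|$ for the spectral or Euclidean norm, $\circ$ for the entrywise product, and $\mathbb B_N$ for the set of GSOs with $\|S\|\le1$. This set contains the normalized adjacency matrix of every $N$-node graph.

An **encoding** is a family of maps $P:\mathbb B_N\to\mathbb R^N$, $N\ge1$, such that

$$P(\Pi S\Pi^T)=\Pi P(S),\qquad P(S\oplus T)=\big(P(S),P(T)\big)\tag{1}$$

for all permutation matrices $\Pi$. The second identity says that batching graphs does not change their encodings. Vector-valued PEs are treated one coordinate at a time.

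A **profile** is a positive sequence $m$ with $1=m_0\le m_1$ and $m_k^2\le m_{k-1}m_{k+1}$. It is **quasi-analytic** if

$$\sum_{k\ge0}\frac{m_k}{(k+1)\,m_{k+1}}=\infty .\tag{2}$$

For example, $m_k=\prod_{j=1}^k\log^s(j+e)$ with $s\ge0$ is quasi-analytic exactly when $s\le1$.

**Definition 2.1 (Stability).** An encoding is *$m$-stable with constant $C\ge1$* if it is continuous on each $\mathbb B_N$, smooth in the interior, and

$$\Big|\frac{d^k}{dt^k}P_v(S+tE)\big|_{t=0}\Big|\le C^{k+1}k!\,m_k$$

for all $k\ge0$, all $N$, all nodes $v$, and all symmetric $S,E$ with $\|S\|<1$ and $\|E\|\le1$. When $m_k=1$ for all $k$, we call it *analytically stable*.

The case $k=1$ is Lipschitz stability under additive perturbations of the GSO, with a size-independent constant.

An **R-PEARL model** consists of a GNN $\Phi$ with layers $X\mapsto g(X,SX)$, where $g$ is a node-wise multilayer perceptron, and a number of samples $M$. Its output is

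$$\hat P(S)=\frac1M\sum_{j=1}^M\Phi\big(S,q^{(j)}\big),$$

where the $q^{(j)}\in\{\pm1\}^{N\times d}$ have independent uniform entries. We use the activation $x\mapsto x^2$, so $g$ can form sums and products exactly. Power activations are also used in the counting results of Kanatsoulis et al. (2025). Their model has scalar inputs. One can pack $d$ signs into one scalar and unpack them by polynomial interpolation, at a cost of $2^{O(d)}$ that changes none of our bounds.

The **cost** of a model is $M$ times the size of $\Phi$. A model of cost $T$ runs in $O(T(N+|\mathcal E|))$ arithmetic operations.

A **pattern** $F$ is a connected rooted multigraph, with loops allowed. Its rooted homomorphism count is

$$\hom_F(S)_v=\sum_{\substack{f:V(F)\to[N]\\ f(\mathrm{root})=v}}\ \prod_{ab\in E(F)}S_{f(a)f(b)}.$$

A *bridge* is an edge whose removal disconnects $F$.

## 3 Our Work: When Stability Implies Scalability

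### 3.1 Stable polynomials are bridgeless homomorphism counts

Bridgeless counts are known to be bounded in terms of the spectral norm (Bai & Silverstein, 2010; Mingo & Speicher, 2012). We show that they span all bounded polynomial encodings.

**Proposition 3.1 (Structure).** *Let $p$ be an encoding that is a homogeneous polynomial of degree $k\ge1$ in $S$, with $|p_v(S)|\le B\|S\|^k$ for all $N,S,v$. Then*

$$p=\sum_Fc_F\hom_F,\qquad \sum_F|c_F|\le B(k+1)^{4k},$$

*where $F$ ranges over bridgeless patterns with $k$ edges. Conversely, every finite linear combination of bridgeless counts is analytically stable.*

The proof is in Appendix A.

### 3.2 Sample complexity

The absence of bridges also controls the variance of a message-passing estimator.

**Proposition 3.2 (Sample Complexity).** *For every bridgeless pattern $F$ with $k\ge1$ edges there is a GNN $z_F$, of depth and width $O(k)$ and with at most $k$ input channels, such that for all $N$, $S\in\mathbb B_N$ and $v$,*

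$$\mathbb E\,z_F(S,q)_v=\hom_F(S)_v,\qquad \mathbb E\,z_F(S,q)_v^2\le5^k.$$

The proof is in Appendix B. There is no restriction on the degrees of the graph or on the treewidth of $F$.

### 3.3 The threshold

**Theorem 3.3 (Stability versus Scalability).** *Let $m$ be a profile.*

*(a) Suppose that $m$ is quasi-analytic. For every $C\ge1$ and $\epsilon>0$ there is an R-PEARL model, depending only on $(m,C,\epsilon)$, with the following property. For every $m$-stable encoding $P$ with constant $C$, some choice of the last linear layer gives*

$$\mathbb E\big(\hat P_v(S)-P_v(S)\big)^2\le\epsilon^2\quad\text{for all }N,\ S\in\mathbb B_N,\ v\in[N].\tag{3}$$

*(b) Suppose that $m$ is not quasi-analytic. Then there is an $m$-stable encoding $P$ with values in $[0,1]$ such that the following holds for all large $N$. Every randomized Boolean circuit that estimates $P_1(S)$ within $1/3$ with probability at least $2/3$, for each $S\in\mathbb B_N$ whose entries have $\lceil2\log_2N\rceil$ fractional bits, has size $2^{\Omega(N^2)}$.*

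Part (a) is proved in Appendix C. Quasi-analyticity lets us recover $P(S)$ approximately from finitely many Taylor coefficients at the empty graph $S=0$. These coefficients are bridgeless counts by Proposition 3.1, and Proposition 3.2 estimates them. A median of $O(\log N)$ independent runs has error at most $2\epsilon$ at all nodes simultaneously, with high probability.

Part (b) is proved in Appendix D. We construct $e^{\Omega(N^2)}$ graphs on which a stable encoding can take arbitrary binary values. The difficulty is that the encoding must recognize these graphs under every relabeling and inside larger graphs, with derivative bounds that do not grow with $N$. We obtain it from a soft graph-matching equation whose relevant solution is unique and depends smoothly on $S$.

## 4 Our Work: The Cost and Reach of Stable Encodings

### 4.1 Computational complexity

**Theorem 4.1 (Optimal Cost).** *Let $\epsilon$ be sufficiently small.*

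*(a) Every analytically stable encoding with constant $C$ satisfies (3) for an R-PEARL model of depth $O_C(\log(1/\epsilon))$ and cost $\epsilon^{-O_C(\log\log(1/\epsilon))}$.*

*(b) There is an analytically stable encoding $P$, independent of $\epsilon$, and a graph size $n=\Theta(\log(1/\epsilon))$ with the following property. Every randomized Boolean circuit that estimates $P_1$ within $\epsilon$ with probability at least $2/3$, on the normalized adjacency matrix of each unweighted cubic graph with $n$ nodes, has size $\epsilon^{-\Omega(\log\log(1/\epsilon))}$.*

The proofs are in Appendices C and E. The two bounds are comparable. A model from (a) of depth $K$ has weights and intermediate values at most $(KN)^{O(K)}$, so arithmetic with $O(K\log(KN))$ bits suffices to run it.

### 4.2 Expressive power

The proof of Theorem 3.3(a) and the converse in Proposition 3.1 describe exactly what stable encodings express.

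**Corollary 4.2 (Expressive Power).** *Let $m$ be quasi-analytic. An encoding is a limit of $m$-stable encodings, uniformly in $N,S,v$, if and only if it is such a limit of finite linear combinations of bridgeless counts.*

In particular, this class is the same for all quasi-analytic profiles. It contains the homomorphism counts of all cycles and of all cliques with at least three vertices.

## 5 Our Work: Eigenvector-Based and Pairwise Encodings in Linear Time

### 5.1 Matrix networks

A **matrix network** is a fixed finite program on $N\times N$ matrices. It starts from matrices $\alpha(S)$, where $\alpha$ is real-analytic on $[-1,1]$. These include $I$, $S$ and heat kernels. It may form matrix products and transposes. It may also apply entrywise to $r$ matrices any real-analytic $\varphi:\mathbb R^r\to\mathbb R$ with $\varphi(0)=0$. Its output is the diagonal of the last matrix.

This class contains the blocks of PPGN (Maron et al., 2019), with bias-free tanh, GELU or SiLU perceptrons and diagonal readout. Direct evaluation uses dense matrix multiplication.

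**Theorem 5.1 (Matrix Networks).** *The output of a matrix network is an analytically stable encoding. It satisfies (3) for an R-PEARL model of cost $\mathrm{poly}(1/\epsilon)$, where the polynomial depends only on the network.*

### 5.2 Relation to B-PEARL and SPE

Let $\Psi$ be a fixed GNN with layers $X\mapsto\sigma(\sum_kS^kXH_k)$, where the sum is finite and $\sigma$ is real-analytic with $\sigma(0)=0$. For $\alpha_1,\dots,\alpha_r$ real-analytic on $[-1,1]$, consider one output channel of

$$P(S)=\sum_{n=1}^N\Psi\big(S,[\alpha_1(S)e_n,\dots,\alpha_r(S)e_n]\big).\tag{4}$$

For $r=1$ and $\alpha_1=1$ this is B-PEARL. In general it is SPE (Huang et al., 2024) with pointwise analytic spectral filters and layers of this form.

**Corollary 5.2 (Random Inputs Replace Basis Inputs).** *For every model (4) and every $\epsilon>0$ there is an R-PEARL model of cost $\mathrm{poly}(1/\epsilon)$ such that*

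$$\tfrac1N\,\mathbb E\|\hat P(S)-P(S)\|^2\le\epsilon^2\quad\text{for all }N\text{ and }S\in\mathbb B_N.$$

Both results are proved in Appendix F. The approximating GNN is in general larger than $\Psi$.

## 6 Related work

The closest work falls into four groups.

*i) GNNs with random inputs.* Kanatsoulis & Ribeiro (2024) count substructures through moments of random inputs. Nerem et al. (2026) study approximation across graph sizes, prove non-universality for uniformly Lipschitz models, and solve specific tasks such as tree detection. Peltonen et al. (2026) estimate diagonals of graph filters, which are the simplest matrix networks. Yao et al. (2026) study universality across dimensions for invariant models. We are not aware of an earlier result that derives linear-time approximation on all graphs from stability of the target.

*ii) Graph sums and sketches.* We use the norm bound of Bai & Silverstein (2010) and Mingo & Speicher (2012). Its reduction from rooted to unrooted counts appears in Gorini et al. (2026). Our scaling of a bridge adapts the sharpness example of Mingo and Speicher. Cutting cycles with random signs goes back to trace estimation (Hutchinson, 1990), and related sketches exist for subgraph counts (Kane et al., 2012) and tensor networks (Heddes et al., 2026).

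*iii) Taylor interpolation.* Extrapolating from a trivial instance after a change of variable is the method of Barvinok (2016). Patel & Regts (2017) compute the required coefficients on bounded-degree graphs from connected subgraph counts. Propositions 3.1 and 3.2 play that role here, with a spectral bound in place of a degree bound.

*iv) Smooth functions in high dimension.* Recovering a quasi-analytic function from its Taylor coefficients goes back to Carleman (1926). Nemirovskii & Semenov (1973) showed that smooth functions on a Hilbert ball need not be uniform limits of polynomials. Theorem 3.3(b) realizes this phenomenon under the constraints (1). Its derivative estimate follows the standard majorant argument for implicit functions (Komatsu, 1979).

## 7 Conclusion

For encodings satisfying (1) on the spectral unit ball, a stability profile guarantees linear-time approximation exactly when it is quasi-analytic. In that case R-PEARL with quadratic activations achieves the approximation.

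The errors are additive and the constants can be very large, so we make no claim about practical running times. Targets with ReLU activations or global pooling are not covered. The lower bound in Theorem 3.3(b) is a counting argument on dense signed graphs. Whether weaker stability suffices on unweighted graphs remains open.

## A Proof of Proposition 3.1

**Lemma A.1.** *Let $F$ be a bridgeless pattern, and place a matrix from $\mathbb B_N$ on each edge. The resulting rooted count has absolute value at most one at every node.*

*Proof.* By Mingo & Speicher (2012, Theorem 6), the unrooted count of a connected bridgeless multigraph is at most $N$ times the product of the edge norms, in absolute value. Let $h_v$ be the rooted count. Gluing $2r$ copies of $F$ at the root gives $\sum_vh_v^{2r}\le N$. Let $r\to\infty$. ∎

If $F$ has $k$ edges, a $j$-th directional derivative of $\hom_F$ is a sum of at most $k^j$ such counts. This proves the converse statement of the proposition. Now let $p$ be as in the first statement.

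**Coefficient bound.** By polarization, the symmetric $k$-linear form associated with $p_v$ has norm at most $Bk^k/k!$. Hence, for symmetric matrices $E_i$ of norm at most one,

$$\text{every coefficient of }\ x\mapsto p_v\Big(\sum_ix_iE_i\Big)\ \text{ has absolute value at most }Bk^k.\tag{5}$$

**Only connected patterns occur.** A monomial in the variables $S_{ij}$, $i\le j$, is a multigraph $H$ on $[N]$ with $k$ edges. Its coefficient in $p_v$ is unchanged when all variables outside $H$ are set to zero. By (1), $p_v$ then depends only on the component of $v$ in $H$.

So the coefficient vanishes unless all edges of $H$ lie in that component. In that case it depends only on the rooted isomorphism type $F$ of the component, and not on $N$. Call it $a_F$. By (5), $|a_F|\le Bk^k$.

**Bridges do not occur.** Suppose that $F$ has a bridge $b$. Form a larger graph by keeping the root side of $b$ and replacing $b$ and its far side by $R$ disjoint copies, all attached at the same vertex.

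For each pair or loop $e$ of multiplicity $\mu_e\ge1$ in $F$, let $E_e$ be the symmetric $0/1$ matrix of all copies of $e$. For $e\ne b$ this matrix has norm one. The copies of $b$ form a star, so we divide $E_b$ by $\sqrt R$ to give it norm one.

Consider the coefficient of $\prod_ex_e^{\mu_e}$ in $p_{\rm root}(\sum_ex_eE_e)$. A contributing multigraph is connected, contains the root, and uses exactly one copy of $b$. It therefore meets only one copy of the far side, and it is a copy of $F$. The coefficient is thus $R\cdot R^{-1/2}a_F$. By (5), $\sqrt R\,|a_F|\le Bk^k$ for every $R$, so $a_F=0$.

**Change of basis.** We have shown that $p=\sum_Fa_F\,\mathrm{inj}_F/|\mathrm{Aut}(F)|$ over bridgeless $F$. Here $\mathrm{inj}_F$ sums over injective maps, and $\mathrm{Aut}(F)$ consists of the vertex permutations that preserve the root and the multiplicities. Möbius inversion over partitions $\pi$ of $V(F)$ gives

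$$\mathrm{inj}_F=\sum_\pi\mu(\pi)\hom_{F/\pi},\qquad\sum_\pi|\mu(\pi)|=|V(F)|!\le(k+1)^k.$$

Identifying vertices creates no bridges. There are at most $(k+1)^{2k}$ patterns with $k$ edges. Multiplying the three bounds proves the proposition. ∎

## B Proof of Proposition 3.2

Choose a spanning tree $T$ of $F$. Give each non-tree edge $e$, with ends $a_e$ and $b_e$, its own input channel $q_e$. From the leaves upward, define

$$h_a=\prod_{c\text{ child of }a}(Sh_c)\ \circ\prod_{e:\,a_e=a}q_e\ \circ\prod_{e:\,b_e=a}(Sq_e),$$

where all products are entrywise. Set $z_F=h_{\rm root}$. This is a GNN of depth and width $O(k)$. The channels are independent and $\mathbb E[q_e(i)(Sq_e)(j)]=S_{ij}$, so $\mathbb Ez_F=\hom_F$.

For the second moment, let $T'$ be $T$ with a new leaf attached at $b_e$ for every non-tree edge $e$. Call this leaf and $a_e$ the two *ports* of $e$. Then $(z_F)_v$ is the rooted count of $T'$ with a factor $q_e$ at each port of $e$.

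Every edge of $T'$ separates the two ports of some $e$. This is clear for the new edges. It holds for the edges of $T$ because $F$ has no bridge.

The square $(z_F)_v^2$ is the same kind of sum over two copies of $T'$ glued at the root. Each $e$ now has four ports, and

$$\mathbb E[q(i)q(j)q(r)q(s)]=\delta_{ij}\delta_{rs}+\delta_{ir}\delta_{js}+\delta_{is}\delta_{jr}-2\delta_{i=j=r=s}.$$

So $\mathbb E(z_F)_v^2$ is a linear combination of rooted counts, with total absolute weight at most $5^k$. In each of the patterns that occur, every port is identified with another port of the same $e$.

Take any edge of the doubled tree. Its side away from the root contains exactly one of the four ports of some $e$. That port is identified with a port on the other side, so the edge is not a bridge. Lemma A.1 now bounds every term by one. ∎

## C Proofs of Theorems 3.3(a) and 4.1(a)

We use the Denjoy–Carleman theorem (Hörmander, 1990, §1.3) in the following form.

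- If (2) holds, a smooth function on an interval with $|g^{(k)}|\le C^{k+1}k!\,m_k$ vanishes identically when all its derivatives of order $k\ge0$ vanish at one point.
- If (2) fails, there is a smooth $\theta:\mathbb R\to[0,1]$ satisfying such bounds, with $\theta=0$ on $(-\infty,0]$ and $\theta=1$ on $[1,\infty)$.

Let $\mathcal K$ be the set of $g\in C^\infty[-1,1]$ with $|g^{(k)}|\le C^{k+1}k!\,m_k$ for all $k$. Write $g_k=g^{(k)}(0)/k!$.

**Lemma C.1.** *If $m$ is quasi-analytic, there are $K$ and $\omega_0,\dots,\omega_K$ such that*

$$\Big|g(1)-\sum_{k\le K}\omega_kg_k\Big|\le\epsilon/2\quad\text{for all }g\in\mathcal K.$$

*If $m_k=1$ for all $k$, one can take $K=O_C(\log(1/\epsilon))$ and $|\omega_k|=O_C(2^k)$.*

*Proof.* The set $\mathcal K$ is convex and symmetric, and it is compact in $C^\infty$ by Arzelà–Ascoli. For some $K$, every $g\in\mathcal K$ with $g_0=\dots=g_K=0$ has $|g(1)|<\epsilon/2$. Otherwise a subsequential limit would contradict the Denjoy–Carleman theorem.

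The compact convex set $\{(g_0,\dots,g_K,g(1)):g\in\mathcal K\}$ therefore misses $(0,\dots,0,\epsilon/2)$. Strict separation gives $\lambda_k$ and $\mu$ with $\sum_k\lambda_kg_k+\mu g(1)<\mu\epsilon/2$ on $\mathcal K$. Taking $g=0$ shows that $\mu>0$. Set $\omega_k=-\lambda_k/\mu$ and apply the inequality to $\pm g$.

In the analytic case, $g$ extends holomorphically to the $1/(2C)$-neighborhood $U$ of $[-1,1]$, with $|g|\le2C$. Let $\phi$ map the unit disc conformally onto $U$, with $\phi(0)=0$ and $\phi'(0)>0$. By symmetry, $\phi$ has real coefficients and $\phi(r)=1$ for some $r\in(0,1)$ depending only on $C$.

The Taylor coefficients of $g(\phi(z))$ are at most $2C$. Truncating at degree $K$ and evaluating at $r$ therefore gives error at most $2Cr^{K+1}/(1-r)$. The truncated sum is $\sum_{k\le K}\omega_kg_k$ with $\omega_k=\sum_{j\le K}r^j[z^j]\phi^k$. Since $|\phi|\le2$, we have $|\omega_k|\le2^k/(1-r)$. ∎

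Let $P$ be $m$-stable, and put $p_k(S)=\frac1{k!}\frac{d^k}{dt^k}P(tS)|_{t=0}$. This is a homogeneous polynomial that satisfies (1) and is bounded entrywise by $C^{k+1}m_k\|S\|^k$. By (1), $p_0$ is a constant independent of $N$ and $v$.

For $\|S\|<1$, the function $t\mapsto P_v(tS)$ lies in $\mathcal K$. So $Q=\sum_{k\le K}\omega_kp_k$ satisfies $|Q_v(S)-P_v(S)|\le\epsilon/2$. By continuity this holds on all of $\mathbb B_N$. Proposition 3.1 gives

$$Q=c_0+\sum_Fc_F\hom_F,\qquad\sum_F|c_F|\le\Lambda:=\sum_{k=1}^K|\omega_k|\,C^{k+1}m_k(k+1)^{4k},$$

where $F$ ranges over bridgeless patterns with between $1$ and $K$ edges.

Let $\Phi$ compute all the corresponding $z_F$ in parallel from $K$ shared input channels. Let its last layer output $c_0+\sum_Fc_Fz_F$. By Proposition 3.2 and the triangle inequality in $L^2$, the output has mean $Q$ and standard deviation at most $5^{K/2}\Lambda$ at every node. With $M\ge16\cdot5^K\Lambda^2/\epsilon^2$ samples, the standard deviation of $\hat P_v$ is at most $\epsilon/4$. This proves (3).

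Only $c_0$ and the $c_F$ depend on $P$, which proves Theorem 3.3(a). In the analytic case, the number of patterns and $\Lambda$ are $K^{O_C(K)}$, with $K=O_C(\log(1/\epsilon))$. This proves Theorem 4.1(a). ∎

## D Proof of Theorem 3.3(b)

### D.1 A large family of rigid templates

A *matching* is a matrix with entries in $[0,1]$ and at most one nonzero entry in each row and column. It has norm at most one. For an index set $D$, let $1_D$ be the coordinate projection onto $D$.

**Lemma D.1.** *There is an absolute constant $C_0\ge1$ with the following property. For every $\gamma>0$ there is $c>0$ such that, for all large even $n$, there is a set $\mathcal T_n$ of $\lceil e^{cn^2}\rceil$ symmetric orthogonal $n\times n$ matrices satisfying*

$$\|1_DGe_a\|\le(C_0|D|/n)^{1/4},\tag{6}$$

$$\operatorname{tr}(\bar Z^TGZG')\le\mathbf 1[G=G']\,\frac{\operatorname{tr}Z\,\operatorname{tr}\bar Z}{n}+\gamma n\tag{7}$$

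*for all $G,G'\in\mathcal T_n$, all $a$ and $D$, and all $n\times n$ matchings $Z,\bar Z$.*

*Proof.* Sample $4\lceil e^{cn^2}\rceil$ independent matrices $G=O\,\mathrm{diag}(I_{n/2},-I_{n/2})\,O^T$, with $O$ Haar-distributed on $SO(n)$. They are almost surely distinct. A function of $O$ that is $\ell$-Lipschitz in Frobenius norm deviates from its mean by more than $t$ with probability at most $2e^{-c_0nt^2/\ell^2}$, for an absolute $c_0>0$ (Meckes, 2019, Theorem 5.17). The map $O\mapsto G$ is $2$-Lipschitz, and $\mathbb EG=0$.

Concentration gives $\mathbb EG_{ab}^4=O(n^{-2})$, so $\mathbb E\|Ge_a\|_4=O(n^{-1/4})$. Applying concentration to $\|Ge_a\|_4$ with $t=n^{-1/4}$ shows that, with probability $1-o(1)$, all columns of a given sample satisfy $\|Ge_a\|_4^4\le C_0/n$. Hölder's inequality then gives (6). By Markov's inequality, at least half of the samples satisfy (6), with probability $1-o(1)$.

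Both sides of (7) are affine in each of $Z$ and $\bar Z$. So it suffices to consider $0/1$ matchings, of which there are at most $(n+1)^n$. For independent $G$ and $G'$, the left side has mean zero given $G'$. For $G=G'$, orthogonal invariance and the identities $\operatorname{tr}G=0$ and $\operatorname{tr}G^2=n$ give

$$\mathbb E\,G_{ab}G_{cd}=\frac{n}{n^2+n-2}\Big(\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}-\frac2n\delta_{ab}\delta_{cd}\Big).$$

The mean of the left side is then $\operatorname{tr}Z\operatorname{tr}\bar Z/n+O(1)$.

In both cases the left side is $4\sqrt n$-Lipschitz in $O$. Each instance of (7) therefore fails with probability at most $2e^{-c_0\gamma^2n^2/64}$. For small $c$, a union bound covers all pairs of samples and all pairs of matchings. ∎

### D.2 The encoding

Choose constants in the following order.

1. Choose $\tau>0$ with $2(21C_0\tau)^{1/4}\le1/10$, and set $\gamma=\tau/(16C_0)$.
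2. Fix an even integer $b>16C_0$. The *templates* are the matrices in $\mathcal T_n$, for all large powers $n$ of $b$.
3. With $\theta$ from Appendix C, set
$$\psi(y)=\theta\Big(\frac{y-1+3\tau}{\tau}\Big),\qquad\psi_1(y)=\theta\Big(\frac{y-1+2\tau}{\tau}\Big),\qquad L=\sup|\psi'|.$$
4. Choose $0<\delta\le\tau$ with $L(2C_0\delta)^{1/4}\le1/2$, and set $\chi(s)=\theta((s-1+\delta)/\delta)$.

Let $\|S\|<1$. A *fixed point* for $S$ is a pair $(G,X)$, consisting of a template $G\in\mathcal T_n$ and an $N\times n$ matching $X$, such that

$$X=\psi(Y),\qquad Y=SXG,$$

with $\psi$ applied entrywise. It is a *decoding* of $(S,v)$ if, in addition,

$$s:=\frac1n\sum_{u,a}\psi_1(Y_{ua})\ge1-\delta\qquad\text{and}\qquad Y_{v1}\ge1-2\tau.$$

Since $\|Y\|\le1$, each row and column of $Y$ has at most one entry above $3/4$. Call a position $(u,a)$ *firm* if $Y_{ua}>1-2\tau$. At a firm position, $X_{ua}=1$ and $\psi'(Y_{ua})=0$. A decoding has at least $(1-\delta)n$ firm positions.

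Assign an arbitrary label $\lambda_G\in\{0,1\}$ to each template, and define

$$P_v(S)=\lambda_G\,\chi(s)\,\psi_1(Y_{v1})\tag{8}$$

if $(S,v)$ has a decoding $(G,X)$. Otherwise set $P_v(S)=0$.

### D.3 Uniqueness of the decoding

**Lemma D.2.** *Let $(G,X)$ and $(G',X')$ be fixed points for $S$, and suppose that some row is nonzero in both $X$ and $X'$. Then $G=G'$. Moreover, in at least $(1-19\tau)n$ columns, $X$ and $X'$ have a nonzero entry in the same row.*

*Proof.* Let the templates have sizes $n\le n'$. If $X_{ua}>0$, then $\langle Se_u,XGe_a\rangle>1-3\tau$. Both vectors have norm at most one, so

$$\|XGe_a\|\ge1-3\tau,\qquad\|Se_u-XGe_a\|^2\le6\tau.$$

The matrix $Z=X^TX'$ is a nonzero matching. If $Z_{aa'}>0$, these inequalities hold for $(X,a)$ and $(X',a')$ with the same $u$. Therefore

$$(GZG')_{aa'}=\langle XGe_a,X'G'e_{a'}\rangle\ge(1-3\tau)^2-12\tau\ge1-18\tau.\tag{9}$$

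Let $z$ be the number of nonzero entries of $Z$. By (9) and (6),

$$\tfrac12\le\|ZG'e_{a'}\|\le(C_0z/n')^{1/4}.$$

Thus $n\ge z\ge n'/(16C_0)$. The choice of $b$ forces $n=n'$, and then $\gamma n\le\tau z$.

Let $\bar Z$ be the $0/1$ support of $Z$. Summing (9) over this support and applying (7) gives

$$(1-19\tau)z\le\mathbf 1[G=G']\,\frac{z\operatorname{tr}Z}{n}.$$

So $G=G'$ and $\sum_a\langle Xe_a,X'e_a\rangle=\operatorname{tr}Z\ge(1-19\tau)n$. Each summand is at most one. ∎

**Lemma D.3.** *Each $(S,v)$ has at most one decoding, and $P$ satisfies (1).*

*Proof.* Two decodings $X,X'$ are both nonzero in row $v$. By Lemma D.2 they have the same template $G$. Counting firm positions shows that they differ in at most $(19\tau+2\delta)n\le21\tau n$ columns. By (6), for all $u,a$,

$$|Y_{ua}-Y'_{ua}|\le\|(X-X')Ge_a\|\le2(21C_0\tau)^{1/4}\le\tfrac1{10}.$$

Hence $Y>3/4$ on the supports of both $X$ and $X'$. The union of these supports therefore has at most one position in each row and column.

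It follows that $X-X'$ vanishes in every column that has a firm position for both decodings. At most $2\delta n$ columns remain. Using (6) again,

$$\|X-X'\|_{\max}\le L\|Y-Y'\|_{\max}\le L(2C_0\delta)^{1/4}\|X-X'\|_{\max}\le\tfrac12\|X-X'\|_{\max}.$$

So $X=X'$.

Equivariance is immediate. For the second identity in (1), let $v$ be a node of $S$. A decoding of $(S,v)$, padded with zero rows, is a decoding of $(S\oplus T,v)$ with the same value (8).

Conversely, split a decoding of $(S\oplus T,v)$ into row blocks $X_1$ and $X_2$. These are fixed points for $S$ and $T$ respectively, and they use disjoint columns. By Lemma D.2 with $X'=X$, every nonzero fixed point uses more than $n/2$ columns. Since $X_1\ne0$, we get $X_2=0$. Thus $X_1$ is a decoding of $(S,v)$. ∎

### D.4 Stability

**Smoothness.** Fix $N$, $v$ and $S_0$ with $\|S_0\|<1$. A decoding has $(1-\delta)n\le N$, so only finitely many templates are relevant. Matchings form a compact set, and the decoding conditions are closed in $(S,X)$. So if $(S_0,v)$ has no decoding, then $P_v=0$ near $S_0$.

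Otherwise let $(G,X_0)$ be its decoding. By compactness and Lemma D.3, any decoding at a nearby $S$ has template $G$ and is close to $X_0$. Let $\Omega$ be the set of positions where $S_0X_0G$ exceeds $3/4$. For $(S,X)$ near $(S_0,X_0)$, both $\psi(SXG)$ and $\psi_1(SXG)$ vanish outside $\Omega$. The fixed-point equation becomes

$$x=\psi(W(S)x),\qquad x\in\mathbb R^\Omega,\qquad W(S)_{(u,a),(u',a')}=S_{uu'}G_{a'a}.$$

In this subsection $|\cdot|$ denotes the $\ell^\infty$ norm and its operator norm. The positions in $\Omega$ have distinct rows and distinct columns. Cauchy–Schwarz therefore gives $|W(E)|\le\|E\|$ for every $E$.

Let $y_0=W(S_0)x_0$ and $J=\operatorname{diag}(\psi'(y_0))W(S_0)$. Let $D\subseteq\Omega$ consist of the positions that are not firm. There are at most $\delta n$ of them. Then $J=1_DJ$ and $|J|\le L$. By Cauchy–Schwarz and (6), $|J1_D|\le L(C_0\delta)^{1/4}\le1/2$. Since $J^j=(J1_D)^{j-1}J$, we obtain

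$$|(I-J)^{-1}|\le1+2L.\tag{10}$$

The implicit function theorem gives a locally unique smooth solution $x(S)$. Near $S_0$, the function $P_v$ equals (8) evaluated on this solution. Indeed, wherever the solution is not a decoding, no decoding exists, and one of the factors $\chi(s)$ and $\psi_1(Y_{v1})$ is zero. So $P_v$ is smooth.

**Derivative bounds.** Log-convexity gives $m_im_j\le m_{i+j}$, and $m_im_j\le m_1m_{i+j-1}$ for $i,j\ge1$. Iterating the second inequality,

$$m_i\,m_{j_1}\cdots m_{j_i}\le m_1^i\,m_{j_1+\dots+j_i}\qquad(j_1,\dots,j_i\ge1).\tag{11}$$

Fix $\|E\|\le1$. Let $x_j$ and $y_j$ be the Taylor coefficients in $t$ of $x=x(S_0+tE)$ and $y=W(S_0+tE)x$. For $j\ge1$,

$$y_j=W(S_0)x_j+W(E)x_{j-1},$$

$$(I-J)x_j=\psi'(y_0)\circ W(E)x_{j-1}+\sum_{i\ge2}\frac{\psi^{(i)}(y_0)}{i!}\circ\sum_{j_1+\dots+j_i=j}y_{j_1}\circ\dots\circ y_{j_i},$$

where all $j_l\ge1$. Put $w_j=\max(|x_j|,|y_j|)/m_j$, so that $w_0\le1$. By (10), (11) and the bounds on $\theta$, there is a constant $\kappa$, depending only on $m$, $\theta$ and $\tau$, such that

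$$w_j\le\kappa\Big(w_{j-1}+\sum_{i\ge2}\kappa^i\sum_{j_1+\dots+j_i=j}w_{j_1}\cdots w_{j_i}\Big).$$

By induction, $w_j$ is at most the $j$-th coefficient of the solution $\xi(t)$, with $\xi(0)=0$, of

$$\xi=\kappa t(1+\xi)+\frac{\kappa^3\xi^2}{1-\kappa\xi}.$$

This scalar solution is analytic near zero. Hence $|y_j|\le C_1^jm_j$, with $C_1$ independent of $N,n,G,S_0$ and $E$.

By (11), composition with $\psi_1$ or $\chi$ preserves bounds of this form, with a larger constant. So does the average defining $s$, because $\Omega$ has at most $n$ elements. So does the product in (8), because $m_im_j\le m_{i+j}$.

This gives the bounds of Definition 2.1, with a constant independent of the labels. In particular $P$ is Lipschitz. It extends continuously to $\mathbb B_N$, and the extension satisfies (1).

### D.5 Hardness

We use Shannon's counting argument in the following form.

**Lemma D.4.** *Let $R$ be large, and take $R$ distinct binary strings of a common length at most $R$. Some binary labeling of these strings cannot be computed with success probability $2/3$ by a randomized circuit with fewer than $\sqrt R$ gates.*

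*Proof.* Take the majority of $O(\log R)$ copies of such a circuit, and fix random bits that work on all $R$ strings. The result is a deterministic circuit with $O(\sqrt R\log R)$ gates. There are $2^{O(\sqrt R\log^2R)}<2^R$ such circuits. ∎

For $G\in\mathcal T_n$, let $S_G$ be $(1-\tau/2)G$, rounded symmetrically to $\lceil2\log_2n\rceil$ fractional bits. For large $n$ we have $\|S_G\|<1$ and $\|S_GG-I\|\le\tau$. So $(G,I)$ is a decoding of $(S_G,1)$ with $s=1$, and $P_1(S_G)=\lambda_G$. The matrices $S_G$ are distinct by Lemma D.3.

For each template size $n$, choose the labels by Lemma D.4. An estimate of $P_1(S_G)$ within $1/3$ determines $\lambda_G$, so it needs $e^{\Omega(n^2)}$ gates. For general $N$, take the largest template size $n\le N$, which satisfies $n>N/b$, and pad with isolated nodes. ∎

## E Proof of Theorem 4.1(b)

For even $n\ge6$, let $\mathcal C_n$ contain one rooted representative of each isomorphism class of connected simple cubic graphs on $n$ nodes. These graphs have $k=3n/2$ edges.

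Joining two cycles of length $n/2$ by a perfect matching gives $(n/2)!$ labeled cubic graphs. An isomorphism from one of them to a fixed representative is specified by two walks of length $n/2$, and it determines the matching. Hence $|\mathcal C_n|\ge(n/2)!/(n^23^n)=2^{\Omega(n\log n)}$.

For $F\in\mathcal C_n$, let $u_F(S)_v$ be the sum of $\prod_{ij\in E(H)}S_{ij}^2$ over all subgraphs $H$ of the complete graph with $(H,v)\cong F$. For arbitrary binary labels $\lambda_F$, set

$$P=\sum_n32^{-3n/2}\sum_{F\in\mathcal C_n}\lambda_Fu_F.$$

For each $N$ this is a polynomial, and it satisfies (1).

Let $S$ be complex symmetric with $\|S\|\le2$, so that $\sum_j|S_{ij}|^2\le4$ for all $i$. Every connected rooted graph with $k$ edges is the image of a plane rooted tree under a map that is bijective on edges. To see this, take a spanning tree and turn the other edges into pendant edges.

There are at most $4^k$ such trees. For each tree, summing from the leaves upward bounds the total weight of all its maps by $4^k$. Thus $\sum_{F\in\mathcal C_n}|u_F(S)_v|\le16^k$, and $|P_v(S)|\le1$. By Cauchy's estimates, $P$ is analytically stable with $C=1$.

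A connected cubic graph has no proper cubic subgraph. So if $A_F$ is the adjacency matrix of $F$, with the root as node $1$, then $P_1(A_F/3)=288^{-k}\lambda_F$.

Choose the labels for every large $n$ by Lemma D.4. Given $\epsilon$, let $n$ be the largest even number with $288^{-3n/2}>3\epsilon$. Then $n=\Theta(\log(1/\epsilon))$, and an estimate within $\epsilon$ determines $\lambda_F$. It therefore needs $2^{\Omega(n\log n)}=\epsilon^{-\Omega(\log\log(1/\epsilon))}$ gates. ∎

## F Proofs of Theorem 5.1 and Corollary 5.2

### F.1 Analytic stability

Every operation of a matrix network is equivariant and acts separately on the blocks of a block-diagonal matrix. For entrywise maps, this uses $\varphi(0)=0$. So the output satisfies (1).

Let $U_h$ be the set of matrices $S+E$ with $S\in\mathbb B_N$ and $E$ complex symmetric, $\|E\|<h$. We show by induction that each matrix in the program extends holomorphically to some $U_h$, with norm at most some $B$. Both $h$ and $B$ will be independent of $N$.

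For $\alpha(S)$, use the Cauchy integral over the contour at distance $2h$ from $[-1,1]$, with $h$ small. On this contour the resolvent has norm at most $1/h$. Products and transposes are immediate.

Now consider $\varphi(X_1,\dots,X_r)$. The function $\varphi$ is holomorphic on a complex neighborhood of $[-B,B]^r$, and on a smaller neighborhood it satisfies

$$|\varphi(z)-\nabla\varphi(0)\cdot z|\le B'\|z\|^2.$$

By the Schwarz lemma, $\|X_i(S+E)-X_i(S)\|\le2B\|E\|/h$. After shrinking $h$, all tuples of entries lie in this smaller neighborhood.

The linear part of $\varphi$ gives a matrix of bounded norm. The remainder has absolute row and column sums at most $B'rB^2$, so its norm is at most $B'rB^2$ by Schur's test. This completes the induction. Cauchy's estimates now give analytic stability.

### F.2 Polynomial cost

Consider connected multigraphs with two terminals, possibly equal, in which every bridge separates the terminals. Each defines a matrix of homomorphism counts, indexed by the images of the terminals. The edgeless graph gives $I$.

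Matrix products correspond to series composition, and transposes to swapping the terminals. Both operations preserve the class. Entrywise products correspond to parallel composition. A parallel composition is bridgeless, because each factor connects the terminals of the other.

For a formal series $A=\sum_Fc_FF$ over this class, put

$$|A|_\rho=\sum_F|c_F|^{1/2}\rho^{|E(F)|}.$$

This quantity is subadditive, and it is submultiplicative under both compositions. We claim that the Taylor series at $S=0$ of every matrix in the program is represented by such an $A$, with $|A|_\rho<\infty$ for some $\rho\in(0,1]$.

The claim holds for $\alpha(S)$, which is a series of paths. It is preserved by products and transposes. For an entrywise map, write its arguments as $c_iI+Y_i$, where $Y_i$ has no edgeless term. Then

$$\varphi(cI+Y)=\varphi(Y)+I\circ\big(\varphi(c+Y)-\varphi(Y)\big),$$

where $c+Y$ adds $c_i$ to every entry of $Y_i$. Expand $\varphi$ about $0$ and about $c$. The coefficients grow at most geometrically, and $|Y_i|_\rho\to0$ as $\rho\to0$. So the resulting series has finite $|\cdot|_\rho$ for small $\rho$, which proves the claim.

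Taking the diagonal is a parallel composition with $I$, so it yields bridgeless patterns. The polynomial $Q$ of Appendix C has $K=O(\log(1/\epsilon))$ and $|\omega_k|=O(2^k)$. It therefore has a representation with

$$\sum_F|c_F|^{1/2}\le\Lambda_0=\mathrm{poly}(1/\epsilon).$$

Discard the terms with $|c_F|^{1/2}<\epsilon/(4\Lambda_0)$. By Lemma A.1, this changes $Q$ by at most $\epsilon/4$. At most $4\Lambda_0^2/\epsilon$ terms remain, and $\sum_F|c_F|\le\Lambda_0^2$. The construction of Appendix C, applied to these terms, has size and sample count $\mathrm{poly}(1/\epsilon)$. Its root-mean-square error is at most $\epsilon/2+\epsilon/4+\epsilon/4$. This proves Theorem 5.1. ∎

### F.3 Proof of Corollary 5.2

For each channel of $\Psi$, collect the $N$ runs in (4) as the columns of a matrix $X$. These matrices are computed by a matrix network, and the output (4) is $X\mathbf 1$ for the last of them.

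In each layer, $X=\sigma(Z)$, where $Z$ is a linear combination of matrices $S^kX'$ from the previous layer. Write $\sigma(z)=\sigma'(0)z+z\sigma_1(z)$, where $\sigma_1$ is analytic and $\sigma_1(0)=0$. Then

$$X\mathbf 1=\sigma'(0)\,Z\mathbf 1+\operatorname{diag}\big(Z\,\sigma_1(Z)^T\big).$$

The second term is the output of a matrix network. By induction over the layers, (4) is a fixed finite linear combination of vectors $S^kp(S)$, where $p$ is such an output, and of vectors $S^k\alpha_i(S)\mathbf 1$.

Approximate each $p$ by Theorem 5.1, and append $k$ linear message-passing layers. These layers commute with averaging over samples. They do not increase the Euclidean error, because $\|S\|\le1$.

Replace each $\alpha_i$ by a uniform polynomial approximation on $[-1,1]$ of degree $O(\log(1/\epsilon))$. The corresponding vectors are then computed by message passing from a constant channel. Taking every accuracy to be a sufficiently small constant multiple of $\epsilon$ proves the corollary. ∎
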